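# The Limit Law of the Generalization Gap of Geometric Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic distribution of the generalization gap of a graph neural network (GNN) trained on one $\epsilon$-graph with $N$ nodes sampled from a $d$-dimensional manifold. Wang, Cerviño and Ribeiro bounded this gap by $O((\log N/N)^{1/(d+4)})$. We show that the difference between the statistical and empirical risks is an explicit average of $N$ independent terms, up to a uniform error $o(N^{-1/2})$. When the optimal network is identifiable, $\sqrt N$ times the gap has a Gaussian limit. Its variance does not depend on $\epsilon$ and can be estimated from the training graph, which gives asymptotically exact confidence intervals for the risk on unseen graphs. The result covers deep networks with smooth or nondegenerate ReLU activations, noisy signals, and graphs of polylogarithmic degree. A second theorem bounds the gap for every radius, with no manifold assumption. Its dependence on the weighted degree is optimal up to a logarithm.

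## I. Introduction

A geometric graph joins nearby points of a sample drawn from a manifold. A GNN is often trained on one such graph and then applied to others. The losses at different nodes are dependent, because every prediction uses the whole sample. The classical central limit theorem therefore does not say how far the training loss is from the loss on a new graph.

This paper identifies that difference to first order. Earlier analyses bound it by the distance from the GNN to its limit, the manifold neural network (MNN). That distance contains a discretization bias which training and test graphs share. We use the MNN for another purpose: to compute the effect of deleting one node.

**The Gap as a Sum of Independent Terms.** Let $Z_i=(x_i,\xi_i,y_i)$, $i\le N$, be independent copies of $Z=(x,\xi,y)$. The entries are a position on a manifold $\mathcal M$, an input feature and a label. A GNN with parameters $\mathbf H\in\mathcal H$ predicts $\Phi_i(\mathbf H)$ at node $i$. Its empirical and statistical risks are
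$$R_E(\mathbf H)=\frac1N\sum_{i=1}^N\ell(\Phi_i(\mathbf H),y_i),\qquad R_S(\mathbf H)=\mathbb E R_E(\mathbf H).\tag{1}$$
Following [1], the generalization gap is
$$GA=P_S^*-P_E^*,\qquad P_S^*=\min_{\mathcal H}R_S,\qquad P_E^*=\min_{\mathcal H}R_E.\tag{2}$$

**Theorem (Informal).** *Suppose that $1/\epsilon$ and the degree scale $N\epsilon^d$ exceed a fixed power of $\log N$. There are explicit bounded functions $\psi_{\mathbf H}$, independent of $N$ and $\epsilon$, such that uniformly near the optimal parameters*
$$R_S(\mathbf H)-R_E(\mathbf H)=\frac1N\sum_{i=1}^N\big(\mathbb E\psi_{\mathbf H}-\psi_{\mathbf H}(Z_i)\big)+o_P(N^{-1/2}).$$
*If the optimal MNN parameter $\mathbf H^*$ is unique up to symmetries of the network, then*
$$\sqrt N\,GA\Rightarrow\mathcal N\big(0,\operatorname{Var}\psi_{\mathbf H^*}\big).$$

The function $\psi_{\mathbf H}$ is the loss of a node plus its effect on the losses of all other nodes. The second part survives in the limit. Error bars that omit it can be too narrow by an arbitrarily large factor.

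**Related Works and Significance.** Theorem 1 of Wang, Cerviño and Ribeiro [1] states that $GA=O((\log(N/\delta)/N)^{1/(d+4)})$ with probability $1-\delta$. It concerns one layer, a low-pass filter, a bandlimited input and a radius of that same order. Their paper [2] compares the empirical risk with the MNN risk, with a bound containing the term $(\log N/N)^{1/d}$. A semi-supervised version is studied in [3]. Keriven and Viegas [4] separate the estimation error $R_E-R_S$ from the discretization bias and control it by bounded differences. They obtain $\sqrt{\log N/N}$ for fixed kernels and report $(\log N/N)^{1/d}$ for manifold networks. These results are upper bounds. Theorem 1 below gives the leading term itself, including its constant and its distribution.

The closest distributional results concern spectra. Li, García Trillos, Li and Suchan [5] prove a central limit theorem for simple eigenvalues of the graph Laplacian when $N\epsilon^{d+4}\gg\log^2N$. Bae and Polonik [6] give expansions for eigenvalues and eigenspaces of Gaussian graphs in the corresponding regime. We take from [5] the plan of controlling a remainder through leave-one-out estimates and an Efron–Stein inequality. The jackknife for network statistics is studied in [7].

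Our leave-one-out analysis needs convergence of discrete gradients. Such estimates were proved for $N\epsilon^{d+4}\gtrsim\log N$ in [8], and large-scale regularity on sparse Euclidean point clouds is used in [9]. We prove the version needed here. The proof draws on the cell transport construction of [10], the compactness method of [11], and a passage from resolvents to semigroups that is familiar in finite element analysis [12].

**Organization.** Section II defines the two networks. Section III states the convergence results, the limit law and the bound for arbitrary radii. Section IV solves two examples, and Section V concludes. The main proofs are in the appendix.

## II. Preliminaries

### A. Graph Filters and Graph Neural Networks

A graph with symmetric weights $w_{ij}\ge0$ has Laplacian $(\mathbf L\mathbf u)(i)=\sum_jw_{ij}(\mathbf u(i)-\mathbf u(j))$. The matrices $e^{-t\mathbf L}$ are symmetric and stochastic, so they contract both $\ell^1$ and $\ell^\infty$.

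We use filters with frequency response $\sum_{k=0}^{K-1}h_ke^{-k\lambda}$. This is the response of the manifold filters in [1], whose convergence proof applies the same response to $\mathbf L$. A GNN with $L$ layers starts from $\mathbf a_0(i)=\xi_i$ and computes
$$\mathbf z_l(i)=\sum_{k=0}^{K-1}H_{lk}\,(e^{-k\mathbf L}\mathbf a_{l-1})(i),\qquad \mathbf a_l=\sigma(\mathbf z_l),\qquad \Phi_i=\mathbf a_L(i).\tag{3}$$
Here $H_{lk}\in\mathbb R^{F_l\times F_{l-1}}$, and $\sigma$ acts entrywise. The parameter $\mathbf H=(H_{lk})$ ranges over a fixed compact set $\mathcal H\subset\mathbb R^P$. We allow $H_{l0}\ne0$, so the filters need not be low-pass.

### B. Manifold Filters and Manifold Neural Networks

Let $\mathcal M$ be a smooth, compact, connected $d$-dimensional submanifold of Euclidean space, without boundary. The law $\mu$ of $x$ has a smooth positive density $\rho$. Let $p_t$ be the heat kernel, relative to $\mu$, of
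$$\mathcal L\varphi=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla\varphi).$$
For a bounded function $a$ of $Z$, put $S_0a=a$ and $S_ta(x)=\mathbb E[p_t(x,x')a(Z')]$ for $t>0$, where $Z'=(x',\xi',y')$ is a copy of $Z$. On functions of $x$ alone, $S_t=e^{-t\mathcal L}$. The MNN is
$$a_0(Z)=\xi,\qquad z_l=\sum_{k=0}^{K-1}H_{lk}S_ka_{l-1},\qquad a_l=\sigma(z_l).\tag{4}$$
Its risk is $R_{\mathcal M}(\mathbf H)=\mathbb E\ell(a_L(Z),y)$, and $\mathcal H^*$ denotes the set of minimizers of $R_{\mathcal M}$. The noiseless model of [1] is the case $\xi=f(x)$, $y=g(x)$.

## III. Convergence and Fluctuation Analysis of GNNs via MNNs

The $\epsilon$-graph has weights
$$w_{ij}=\frac{\kappa}{N\epsilon^{d+2}}\mathbf 1\{|x_i-x_j|\le\epsilon\},\qquad\kappa=\frac{d+2}{\alpha_d},\tag{5}$$
where $\alpha_d$ is the volume of the unit ball. Another value of $\kappa$ would only multiply $\mathcal L$ by a constant.

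**Assumption 1 (Lipschitz network and loss).** The input $\xi$ is bounded and $\sigma$ is Lipschitz. On bounded sets, $\ell(\cdot,y)$ is bounded and Lipschitz, uniformly in $y$.

Under this assumption, all features in (3) and (4) are bounded and Lipschitz in $\mathbf H$ in the supremum norm, uniformly over graphs.

Positive constants $C,c$ may depend on the data model and the architecture, but not on $N$, $\epsilon$ or $\mathbf H$. In Sections III-A and III-B, we take $N$ large and assume
$$\eta:=\epsilon+\Big(\frac{\log^3N}{N\epsilon^d}\Big)^{1/(d+2)}\le(\log N)^{-A},\tag{6}$$
where $A$ is a sufficiently large constant. This permits polylogarithmic degrees. It also permits every radius $\epsilon=N^{-\alpha+o(1)}$ with $0<\alpha<1/d$, including the one in [1].

### A. Convergence of GNNs and of Node Influences

Deleting node $i$ means removing it together with its edges and keeping all other weights unchanged.

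**Proposition 1.** *Under Assumption 1, with probability at least $1-e^{-c\log^3N}$,*
$$\sup_{\mathbf H\in\mathcal H}\max_{l,j}|\mathbf z_l(j)-z_l(Z_j)|\le\eta^c,\qquad \sup_{\mathcal H}|R_E-R_{\mathcal M}|\le\eta^c.$$
*On the same event, these bounds hold for every graph obtained by deleting one node.*

The influence of node $i$ is the change in the total loss caused by deleting it:
$$J_i(\mathbf H)=\sum_j\ell(\Phi_j,y_j)-\sum_{j\ne i}\ell(\Phi_j^{(i)},y_j).\tag{7}$$
Here $\Phi^{(i)}$ is computed on the smaller graph with the same parameters. To identify the limit of $J_i$, we need the network to be differentiable on average. Put $\sigma_l(u,y)=\sigma(u)$ for $l<L$, and $\sigma_L(u,y)=\ell(\sigma(u),y)$.

**Assumption 2 (Differentiability on average).** There are a compact neighborhood $\mathcal U$ of $\mathcal H^*$ in $\mathcal H$ and an exponent $\beta\in(0,1]$ with the following property. For each $\mathbf H\in\mathcal U$ there are measurable matrices $D_l(Z)$, bounded uniformly in $\mathbf H$ and $Z$, such that
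$$\mathbb E\,\omega_l(Z,r)\le Cr^\beta\qquad(0<r\le1).$$
Here $\omega_l(Z,r)$ is the Lipschitz constant of $u\mapsto\sigma_l(u,y)-D_l(Z)u$ on the closed ball of radius $r$ about $z_l(Z)$.

The assumption holds in two standard cases, with $D_l$ the Jacobian where it exists.

- If $\sigma$ and $\ell(\cdot,y)$ have uniformly Hölder derivatives, it holds with $\mathcal U=\mathcal H$. An example is tanh with the cross-entropy loss.
- For ReLU and such a loss, it suffices that every coordinate of $z_l$ lies in $[-r,r]$ with probability $O(r^\beta)$, uniformly on $\mathcal U$. For low-pass networks ($H_{l0}=0$), these coordinates are smooth functions on $\mathcal M$ that depend continuously on $\mathbf H$ in $C^2$. It is then enough that zero be a regular value of each coordinate for $\mathbf H\in\mathcal H^*$.

Define the backpropagated signals of the MNN by
$$b_L=D_L^{\mathsf T},\qquad b_{l-1}=D_{l-1}^{\mathsf T}\sum_{k=0}^{K-1}H_{lk}^{\mathsf T}S_kb_l.\tag{8}$$
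For bounded functions $a,b$ of $Z$, write $u_s=S_sa$ and $v_s=S_sb$, and set
$$
\begin{aligned}
I_k[a,b]={}&a\,v_k-u_{k/2}v_{k/2}+\int_0^{k/2}\big(u_s\,\mathcal Lv_{k-s}+v_s\,\mathcal Lu_{k-s}\big)\,ds\\
&-\rho\int_0^k\nabla u_s\cdot\nabla v_{k-s}\,ds.
\end{aligned}\tag{9}
$$
For vector signals, the products are summed over channels. The *influence function* of the MNN is
$$\psi_{\mathbf H}(Z)=\ell(a_L(Z),y)+\sum_{l=1}^L\sum_{k=1}^{K-1}I_k\big[a_{l-1},H_{lk}^{\mathsf T}b_l\big](Z).\tag{10}$$

**Proposition 2.** *Under Assumptions 1 and 2, the map $\mathbf H\mapsto\psi_{\mathbf H}$ is bounded and Hölder continuous on $\mathcal U$ in the supremum norm. With probability at least $1-e^{-c\log^3N}$,*
$$\sup_{\mathbf H\in\mathcal U}\max_i|J_i(\mathbf H)-\psi_{\mathbf H}(Z_i)|\le\eta^c.$$

Each sum in (7) can have order $N$. Proposition 2 evaluates their difference with an error that tends to zero.

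### B. The Limit Law of the Generalization Gap

Put
$$\mathbb G_N(\mathbf H)=N^{-1/2}\sum_{i=1}^N\big(\mathbb E\psi_{\mathbf H}-\psi_{\mathbf H}(Z_i)\big).$$
Let $\mathbb G$ be the centered Gaussian process on $\mathcal U$ with covariance $\operatorname{Cov}(\psi_{\mathbf H},\psi_{\mathbf H'})$. Let $\widehat{\mathbf H}$ be a measurable minimizer of $R_E$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and condition (6) hold. Fix $q>0$.*

*(a) For large $N$, with probability at least $1-N^{-q}$,*
$$\sup_{\mathbf H\in\mathcal U}\Big|\sqrt N\big(R_S(\mathbf H)-R_E(\mathbf H)\big)-\mathbb G_N(\mathbf H)\Big|\le\eta^c\tag{11}$$
*and*
$$\Big|\sqrt N\,GA-\max_{\mathbf H\in\mathcal U}\big\{\mathbb G_N(\mathbf H)-\sqrt N\,(R_S(\mathbf H)-P_S^*)\big\}\Big|\le\eta^c.\tag{12}$$

*(b) The process $\sqrt N(R_S-R_E)$ converges in law to $\mathbb G$ in $C(\mathcal U)$. For large $N$ and every $\delta\in(0,1)$, we have $|GA|\le C\sqrt{\log(2/\delta)/N}$ with probability at least $1-\delta-N^{-q}$.*

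*(c) Suppose that all $\mathbf H\in\mathcal H^*$ have almost surely the same influence function $\psi^*$, and put $\Sigma=\operatorname{Var}\psi^*$. Then*
$$\sqrt N\,GA\Rightarrow\mathcal N(0,\Sigma),\qquad R_S(\widehat{\mathbf H})-P_S^*=o_P(N^{-1/2}).$$

The hypothesis of (c) holds when the minimizer is unique up to changes that preserve the GNN map, such as permutations of hidden channels. Such changes preserve $J_i$, so by Proposition 2 they preserve $\psi_{\mathbf H}$ almost surely.

Formula (10) involves the unknown manifold. The influences $J_i$, however, can be computed from the training graph without retraining.

**Corollary 1.** *In the setting of Theorem 1, let $\bar J=N^{-1}\sum_iJ_i$.*

*(a) Under the hypothesis of Theorem 1(c),*
$$\widehat\Sigma=\frac1N\sum_i\big(J_i(\widehat{\mathbf H})-\bar J(\widehat{\mathbf H})\big)^2$$
*converges to $\Sigma$ in probability. If $\Sigma>0$ and $t>0$, the interval $P_E^*\pm t(\widehat\Sigma/N)^{1/2}$ contains both $P_S^*$ and $R_S(\widehat{\mathbf H})$ with probability tending to $\mathbb P(|\mathcal N(0,1)|\le t)$.*

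*(b) Let $\mathsf g_i$ be independent standard normal variables, independent of the data. With no uniqueness hypothesis, the conditional law of the process $N^{-1/2}\sum_i\mathsf g_i(J_i-\bar J)$ converges weakly, in probability, to the law of $\mathbb G$.*

For smooth networks, part (b) estimates the law of $R_S-R_E$ on all of $\mathcal H$ at once. It therefore applies whichever training algorithm selects the parameters.

**Remark 1.** In [1] the loss may be any Lipschitz function of the whole prediction vector. Some averaging over nodes, as in (1), is needed for the gap to vanish. To see this, take the zero network, labels $\pm1$ with equal probability, and the loss $\frac14(3+\operatorname{sign}y_1)N^{-1/2}\|\boldsymbol\Phi-\mathbf y\|_2$. Then $GA=\pm1/4$ for every $N$.

**Remark 2.** The root mean square loss is also covered. Suppose that the assumptions hold for the squared loss and that $\min R_{\mathcal M}>0$. The identity $\sqrt r-\sqrt{r'}=(r-r')/(\sqrt r+\sqrt{r'})$ and Proposition 1 extend Proposition 2 to the influences on $N\sqrt{R_E}$, with influence function $\psi_{\mathbf H}/(2\sqrt{R_{\mathcal M}(\mathbf H)})$. The proof of Theorem 1 is then unchanged.

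### C. Dependence on the Number of Nodes and on the Radius

When $\Sigma>0$, Theorem 1(c) gives
$$\log|GA|+\tfrac12\log N\Rightarrow\tfrac12\log\Sigma+\log|\mathcal N(0,1)|.$$
This determines the slope, the intercept and the residual distribution of the log-linear relation proposed in [1].

Outside the range (6), the graph may be disconnected and need not approximate the manifold. The gap can still be bounded. The next result uses neither a manifold nor Assumption 2.

**Theorem 2.** *Let the $Z_i$ be i.i.d. in any measurable space, and let Assumption 1 hold. Let $N\ge2$ and $\delta\in(0,1)$.*

*(a) Let $w_{ij}=w(Z_i,Z_j)$ for any bounded symmetric measurable kernel $w\ge0$. Put $\Delta=\max_i\sum_{j\ne i}w_{ij}$ and $p=C\log(N/\delta)$. With probability at least $1-\delta$,*
$$|GA|\le\sup_{\mathcal H}|R_S-R_E|\le Cp\sqrt{\frac{1+\|\Delta\|_{L^p}}N}.\tag{13}$$
*The constant depends only on the architecture, $\mathcal H$ and the bounds in Assumption 1.*

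*(b) Let the weights be (5), and suppose only that every ball of radius $r$ has $\mu$-measure at most $C_\mu r^d$. For every $\epsilon>0$, with probability at least $1-\delta$,*
$$\sup_{\mathcal H}|R_S-R_E|\le C\log^2(N/\delta)\,N^{-(1/2-1/d)}.\tag{14}$$

For $d\ge3$ we have $1/2-1/d>1/(d+4)$. Thus (14) improves the exponent of [1] at every radius, including the percolation threshold. At the radius of [1], the bound (13) gives the exponent $(d+2)/(2d+8)$, which is better in every dimension.

## IV. Examples

### A. The Interaction Term Is Needed

Let $\mathcal L\phi=\lambda\phi$ with $\lambda>0$, $\phi\neq0$ and $|\phi|\le1/2$. Take $\xi=1+\phi(x)$, $y=0$, the absolute loss, and one ReLU layer with filter $he^{-\mathbf L}$, $h\in[1,2]$. The input is bandlimited and the filter is low-pass.

The matrix $e^{-\mathbf L}$ preserves sums and positivity. Hence $R_E(h)=hN^{-1}\sum_i\xi_i$, and
$$GA=-\frac1N\sum_i\phi(x_i),\qquad\Sigma=\mathbb E\phi^2.$$
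This agrees with (10), since $b_1=1$ and $I_1[\xi,1]=\xi-S_1\xi$. The MNN loss $S_1\xi$ has variance only $e^{-2\lambda}\Sigma$. Treating the node losses as independent would make the error bar too narrow by the factor $e^\lambda$.

### B. The Degree Dependence in Theorem 2 Is Optimal

Let $x$ equal $0$ with probability $\theta$, and each of $\pm1$ with probability $(1-\theta)/2$. Take $\xi=y=x$ and $w=\mathbf 1\{|x-x'|=1\}/(N\theta)$, so that $\Delta\le1/\theta$. Use the single network $\boldsymbol\Phi=e^{-\mathbf L}\mathbf a_0$ and the loss $|y||u-y|$. Let $\theta\to0$ with $N\theta\to\infty$.

Write $n_0,n_\pm$ for the three counts and $B=n_0/(N\theta)$. The heat flow is constant on each class. When $n_+n_->0$, its values $u_\pm\in[-1,1]$ satisfy $\frac d{dt}(u_+-u_-)=-B(u_+-u_-)$. Therefore
$$R_E=\frac{n_+}N(1-u_+)+\frac{n_-}N(1+u_-)=(1-\theta)(1-e^{-B})+O_{L^1}(N^{-1/2}).$$
Since $\mathbb EB=1$ and $\operatorname{Var}B=(1-\theta)/(N\theta)$, Taylor's formula gives
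$$GA=-(1-\theta)e^{-1}(B-1)+O_{L^1}\big(N^{-1/2}+(N\theta)^{-1}\big).$$
Thus $\sqrt{N\theta}\,GA\Rightarrow\mathcal N(0,e^{-2})$, which matches (13) up to its logarithm. In Theorem 1, by contrast, $\Delta$ has order $\epsilon^{-2}$ and does not affect the limit. That conclusion depends on the geometry.

## V. Conclusion

We expressed the fluctuation of the empirical risk of a geometric GNN through an explicit influence function. This gives the limit law of the generalization gap and confidence intervals from a single graph. We also bounded the gap for arbitrary kernels and radii.

The limit law assumes a fixed architecture, a smooth density and Assumption 2. We have not optimized the constants $A$ and $c$, and we do not claim that the exponent in (14) is optimal.

## Appendix

Write $\Lambda=\log N$, and let $\|\cdot\|$ denote the supremum norm. Condition (6) implies $\eta\ge\epsilon\ge1/N$.

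The symbol $\vartheta$ stands for a deterministic bound $C\Lambda^C\eta^c$. Its constants may change from line to line and do not depend on $A$. Only finitely many such bounds occur. We choose $A\ge2$ at the end so that, for large $N$, each is at most a positive power of $\eta$.

### A. Proof of Proposition 1

**Continuum estimates.** We use the classical heat kernel bounds for a smooth elliptic operator on a closed manifold [13]:
$$|\nabla_x^j\nabla_{x'}^kp_t(x,x')|\le C_{jk}\,t^{-(d+j+k)/2}e^{-c\operatorname{dist}(x,x')^2/t},\qquad0<t\le1.\tag{15}$$
For $t\ge1$ these derivatives are uniformly bounded. When $t\ge\epsilon^2$, taking a supremum over a ball of radius $3\epsilon$ about $x'$ changes only the constants.

It follows that $\|S_tF\|_{C^k}\le C\min(t,1)^{-k/2}\|F\|$. Put $\mathcal R=(1+\mathcal L)^{-1}$. Since $S_h\mathcal R=e^h\int_h^\infty e^{-t}S_t\,dt$, for $0<h\le1$ we have
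$$
\begin{gathered}
\|\mathcal RF\|_{C^1}\le C\|F\|,\qquad\|(1-S_h)\mathcal RF\|_{C^1}\le Ch^{1/2}\|F\|,\\
\|S_h\mathcal RF\|_{C^3}\le Ch^{-1/2}\|F\|.
\end{gathered}\tag{16}
$$

Define the symmetric operator
$$\mathcal L_\epsilon U(x)=\kappa\epsilon^{-d-2}\int_{|x-x'|\le\epsilon}(U(x)-U(x'))\,d\mu(x').$$
In normal coordinates $v$ at $x$, the domain of integration differs from $\{|v|\le\epsilon\}$ by volume $O(\epsilon^{d+2})$. The density of $\mu$ there is $\rho(x)+\nabla\rho(x)\cdot v+O(\epsilon^2)$. Taylor's formula gives
$$|(\mathcal L-\mathcal L_\epsilon)\varphi(x)|\le C\epsilon\sum_{k=1}^3\sup_{B(x,2\epsilon)}|\nabla^k\varphi|.\tag{17}$$

For a bounded Borel function $U$, put
$$[U]=\epsilon^{-1}\sup_{|x-x'|\le\epsilon}|U(x)-U(x')|,\qquad\|U\|_*=\|U\|+[U].$$
Subdividing a geodesic shows that $|U(x)-U(x')|\le(\operatorname{dist}(x,x')+\epsilon)[U]$. We also have $\|\varphi\|_*\le C\|\varphi\|_{C^1}$.

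**Lemma 1.** *There is a constant $m\ge1$ such that, for small $\epsilon$ and $\tau=m\epsilon^2$, every bounded Borel function $U$ satisfies*
$$\|U\|_*\le C\big(\|S_\tau\mathcal RF\|_{C^1}+\epsilon\|F\|\big),\qquad F=(1+\mathcal L_\epsilon)U.$$

*Proof.* By symmetry of the two operators,
$$(S_\tau U-S_\tau\mathcal RF)(x)=\int_0^\infty e^{-t}\int U\,(\mathcal L-\mathcal L_\epsilon)p_{t+\tau}(x,\cdot)\,d\mu\,dt.$$
Differentiate at most once in $x$. The factor multiplying $U$ has mean zero, so we may then replace $U$ by $U-U(x)$. By (15) and (17), the inner integral is at most $C\epsilon[U]\min(t+\tau,1)^{-3/2}$. Hence, for $\epsilon^2\le\tau\le1$,
$$\|S_\tau U-S_\tau\mathcal RF\|_{C^1}\le C_0m^{-1/2}[U],\tag{18}$$
with $C_0\ge1$ independent of $m$. Fix $m=16C_0^2$. The bound (15) also gives
$$\|S_\tau U-U\|\le C\sqrt\tau\,[U].\tag{19}$$

We claim that, for small $\epsilon$,
$$[U]\le2\|\nabla S_\tau U\|+C\epsilon\|\mathcal L_\epsilon U\|.\tag{20}$$
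If not, there are $\epsilon_n\to0$ and $U_n$ with
$$[U_n]=1,\qquad\|\nabla S_{m\epsilon_n^2}U_n\|\le\tfrac12,\qquad\epsilon_n\|\mathcal L_{\epsilon_n}U_n\|\to0.$$
Choose $x_n,x_n'$ with $|x_n-x_n'|\le\epsilon_n$ and $|U_n(x_n)-U_n(x_n')|\ge3\epsilon_n/4$. Identify the tangent space at $x_n$ with $\mathbb R^d$, and put
$$V_n(v)=\epsilon_n^{-1}\big(U_n(\exp_{x_n}(\epsilon_nv))-U_n(x_n)\big).$$
Then $|V_n(v)|\le1+|v|$.

Let $\mathcal A$ denote averaging over unit balls of $\mathbb R^d$. On compact sets, the rescaled distances become Euclidean and the rescaled density becomes constant. Therefore $\epsilon_n\|\mathcal L_{\epsilon_n}U_n\|\to0$ implies that $V_n-\mathcal AV_n\to0$ locally uniformly. The functions $\mathcal AV_n$ are locally equi-Lipschitz. A subsequence of $V_n$ thus converges locally uniformly to a continuous $V$ with $V=\mathcal AV$ and $V(0)=0$.

The Fourier multiplier of $\mathcal A$ equals one only at the origin. The Fourier transform of $V$ is therefore supported at the origin, so $V$ is a polynomial. The growth bound makes it linear. The choice of $x_n'$ gives $|\nabla V|\ge3/4$. However, (19) gives $|V(v)|\le|v|/2+C\sqrt m$ for all $v$, so $|\nabla V|\le1/2$. This contradiction proves (20).

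The maximum principle gives $\|U\|\le\|F\|$, and hence $\|\mathcal L_\epsilon U\|\le2\|F\|$. Insert (18) into (20) and absorb the term $[U]/2$. This bounds $[U]$. The bound on $\|U\|$ then follows from (18) and (19). ∎

**Discretization.** Partition $\mathcal M$ into the Voronoi cells $\Omega$ of a maximal $\eta\epsilon$-separated set. Each cell has diameter at most $2\eta\epsilon$ and measure at least $c(\eta\epsilon)^d$. Thus $N\eta^2\mu(\Omega)\ge c\Lambda^3$, and there are at most $N$ cells.

Fix a measurable function $a$ with $|a|\le1$. By Bernstein's inequality, with probability at least $1-e^{-c\Lambda^3}$,
$$\Big|\frac1N\sum_{j\in\mathcal V:\,x_j\in\Omega}a(Z_j)-\mathbb E[a(Z)\mathbf 1_\Omega(x)]\Big|\le2\eta\mu(\Omega)\quad\text{for all }\Omega.\tag{21}$$
This holds simultaneously for the full node set $\mathcal V$ and for all sets with one node deleted, because $1/N\le\eta\mu(\Omega)$.

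Call $\mathcal V$ *regular* if (21) holds for $a=1$. In that case, split each cell into sets $U_j\ni x_j$ of equal measure, one for each of its nodes. On $U_j$ put $Tx=x_j$ and $\gamma(x)=1/(N\mu(U_j))$. Then
$$\operatorname{dist}(Tx,x)\le2\eta\epsilon,\qquad|\gamma-1|\le2\eta,\qquad\max_i\sum_jw_{ij}\le C\epsilon^{-2}.\tag{22}$$
We identify a graph signal $\mathbf u$ with the step function equal to $\mathbf u(j)$ on $U_j$.

**Lemma 2.** *On a regular node set, every graph signal satisfies*
$$\|\mathbf u-\mathcal RF\|_*\le C\eta^{1/2}\|F\|,\qquad F=(1+\mathbf L)\mathbf u.$$

*Proof.* We have $\gamma\mathbf L\mathbf u=\mathcal L_\epsilon\mathbf u+\mathcal E$, where $\mathcal E(x)=\int G(x,x')\,d\mu(x')$ and
$$G(x,x')=\frac\kappa{\epsilon^{d+2}}\Big(\gamma(x)\gamma(x')\mathbf 1_{|Tx-Tx'|\le\epsilon}-\mathbf 1_{|x-x'|\le\epsilon}\Big)\big(\mathbf u(x)-\mathbf u(x')\big).$$
The indicators can differ only where $\big||x-x'|-\epsilon\big|\le4\eta\epsilon$. For fixed $x$, this shell has measure at most $C\eta\epsilon^d$. Hence
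$$\sup_x\int|G(x,x')|\,d\mu(x')\le C\eta\epsilon^{-1}[\mathbf u].$$

The kernel $G$ is antisymmetric and vanishes when $|x-x'|>2\epsilon$. For smooth $\varphi$ it follows that
$$\Big|\int\mathcal E\varphi\,d\mu\Big|=\frac12\Big|\iint G(x,x')(\varphi(x)-\varphi(x'))\,d\mu\,d\mu\Big|\le C\eta[\mathbf u]\int\sup_{B(x,3\epsilon)}|\nabla\varphi|\,d\mu(x).$$
By (15), $\|S_t\mathcal E\|_{C^1}\le C\eta[\mathbf u]/\min(t,1)$ for $t\ge\epsilon^2$. Integration in $t$ gives
$$\|S_\tau\mathcal R\mathcal E\|_{C^1}+\epsilon\|\mathcal E\|\le C\eta\Lambda[\mathbf u].$$

Put $\phi=S_\epsilon\mathcal RF$. Then
$$(1+\mathcal L_\epsilon)(\mathbf u-\phi)=(1-S_\epsilon)F+(\gamma-1)\mathbf L\mathbf u+(\mathcal L-\mathcal L_\epsilon)\phi-\mathcal E.$$
We apply Lemma 1. The first term contributes at most $C\epsilon^{1/2}\|F\|$, by (16) applied to $S_\tau F$. The second has supremum norm at most $4\eta\|F\|$, by the maximum principle. The third has supremum norm at most $C\epsilon^{1/2}\|F\|$, by (16) and (17). Therefore
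$$\|\mathbf u-\phi\|_*\le C\eta^{1/2}\|F\|+C\eta\Lambda[\mathbf u].$$
Now $[\mathbf u]\le[\mathbf u-\phi]+C\|F\|$ and $\eta\Lambda\le\eta^{1/2}\to0$, so the last term can be absorbed. Finally, $\|\phi-\mathcal RF\|_*\le C\epsilon^{1/2}\|F\|$ by (16). ∎

Say that a graph signal $\mathbf a$ *tracks* a function $a$ if both are bounded by a constant and
$$\Big|\frac1N\sum_{j\in\mathcal V}\mathbf a(j)\varphi(x_j)-\mathbb E[a(Z)\varphi(x)]\Big|\le\vartheta\|\varphi\|_{C^1}\quad\text{for all }\varphi\in C^1(\mathcal M).$$
Suppose that (21) holds for $a$, after scaling. Freezing $\varphi$ on each cell shows that every bounded $\mathbf a$ with $N^{-1}\sum_j|\mathbf a(j)-a(Z_j)|\le\vartheta$ tracks $a$.

**Lemma 3.** *On a regular node set, let $\|\mathbf a\|\le C$ and $\mathbf u_t=e^{-t\mathbf L}\mathbf a$. For $0<t\le K$,*
$$\|\mathbf L\mathbf u_t\|\le\frac{C\Lambda}t,\qquad[\mathbf u_t]\le C\Lambda\Big(t^{-1/2}+\frac{\eta^{1/4}}{\max(t,\epsilon^2)}\Big).\tag{23}$$
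*If $\mathbf a$ tracks $a$, then also*
$$\|\mathbf u_t-S_ta\|_*+\|\mathbf L\mathbf u_t-\mathcal LS_ta\|\le\vartheta\,t^{-d-2}.\tag{24}$$

*Proof.* The entire function $\zeta\mapsto(e^{-\zeta\mathbf L}\mathbf a)(j)$ is bounded by $C\sqrt N$ on $\operatorname{Re}\zeta\ge0$, and by $C$ on the positive axis. The three-lines theorem in the variable $\log\zeta$ bounds it by $CN^{|\arg\zeta|/\pi}$. Apply Cauchy's estimate on the disc of radius $t/\Lambda$ about $t$. Together with (22), this gives
$$\|\mathbf L^k\mathbf u_t\|\le C_k\big(\Lambda/\max(t,\epsilon^2)\big)^k.\tag{25}$$

Put $F_t=(1+\mathbf L)\mathbf u_t$. For $0<h\le1$, the continuum estimates give
$$\|\mathcal RF_t\|_{C^1}\le C\big(h^{-1/2}\|\mathcal RF_t\|+h^{1/2}\|F_t\|\big).$$
By Lemma 2, it follows that
$$[\mathbf u_t]\le Ch^{-1/2}\big(1+\eta^{1/2}\|F_t\|\big)+Ch^{1/2}\|F_t\|.$$
The choice $h=\min(1,\max(t,\eta^{1/2}))$ and (25) prove (23).

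For (24), define
$$e_t=\mathbf u_t-S_t\mathbf a,\qquad r_t=\mathbf u_t-\mathcal RF_t,\qquad\chi_t=\mathcal Re_t.$$
Apply Lemma 2 to $\mathbf u_t$ and to $\mathbf L\mathbf u_t$. For $t\le2K$, this gives
$$\|r_t\|_*\le\frac{C\eta^{1/2}\Lambda}{\max(t,\epsilon^2)},\qquad\|\dot r_t\|\le\vartheta t^{-2}.$$
The definitions imply
$$e_t=r_t+\mathcal R(e_t-\dot e_t)=r_t+\chi_t-\dot\chi_t.\tag{26}$$
Since $e_t=(1+\mathcal L)\chi_t$, we obtain $\dot\chi_t+\mathcal L\chi_t=r_t$ in $L^2(\mu)$, with $\chi_0=0$. Duhamel's formula yields $\|\chi_t\|\le C\eta^{1/2}\Lambda^2$ for $t\le2K$.

By (15) and (25), $\|\partial_t^3\chi_t\|\le C(\Lambda/t)^3$. For $j=1,2$ and $0<h\le t\le K$, Taylor's formula on $[t,t+h]$ gives
$$\|\partial_t^j\chi_t\|\le C\big(h^{-j}\eta^{1/2}\Lambda^2+h^{3-j}(\Lambda/t)^3\big).$$
With $h=t\eta^{1/6}$, both derivatives are at most $\vartheta t^{-2}$. The last expression in (26) now gives $\|e_t\|+\|\dot e_t\|\le\vartheta t^{-2}$. The middle expression and (16) then give $\|e_t\|_*\le\vartheta t^{-2}$.

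It remains to replace $S_t\mathbf a$ by $S_ta$. By (22), $\int\mathbf a\varphi\,d\mu$ differs from $N^{-1}\sum_j\mathbf a(j)\varphi(x_j)$ by at most $C\eta\|\varphi\|_{C^1}$. Apply the tracking property to $\varphi=\nabla_x^kp_t(x,\cdot)$ with $k\le2$. This gives $\|S_t\mathbf a-S_ta\|_{C^2}\le\vartheta t^{-(d+3)/2}$ and proves (24). ∎

**Completion of the proof.** Fix $\mathbf H$. Impose (21), after scaling, for the constant $1$, for every coordinate of every $a_l$, and for $\ell(a_L(Z),y)$.

Suppose that $\max_j|\mathbf a_{l-1}(j)-a_{l-1}(Z_j)|\le\vartheta$, which is true for $l=1$. Then $\mathbf a_{l-1}$ tracks $a_{l-1}$. The term $k=0$ in (3) is controlled by this hypothesis, and the other terms by (24). Hence $\max_j|\mathbf z_l(j)-z_l(Z_j)|\le\vartheta$, and the same bound holds for $\mathbf a_l$.

Summing (21) over cells for the loss gives $|R_E-R_{\mathcal M}|\le\vartheta$. The argument applies to all deleted graphs on the same event. A union bound over a $1/N$-net of $\mathcal H$, followed by Lipschitz continuity in $\mathbf H$, proves the proposition. ∎

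### B. Proof of Proposition 2

Fix $i$, and let $\mathbf L'$ be the Laplacian after deleting node $i$. For a scalar signal $\mathbf a$ on the full graph, define a signal on the remaining nodes by
$$Q_k^{(i)}\mathbf a=(e^{-k\mathbf L}\mathbf a)|_{j\ne i}-e^{-k\mathbf L'}(\mathbf a|_{j\ne i}).$$
Let $\mathbf b$ be a signal on the remaining nodes. Put $\mathbf u_s=e^{-s\mathbf L}\mathbf a$ and $\mathbf v_s=e^{-s\mathbf L'}\mathbf b$. For $j\ne i$ we have $\mathbf L\mathbf u(j)=\mathbf L'\mathbf u(j)+w_{ij}(\mathbf u(j)-\mathbf u(i))$. Differentiating $\sum_{j\ne i}\mathbf v_{k-s}(j)\mathbf u_s(j)$ in $s$ therefore gives
$$\sum_{j\ne i}\mathbf b(j)\,Q_k^{(i)}\mathbf a(j)=-\int_0^k\sum_{j\ne i}w_{ij}\big(\mathbf u_s(j)-\mathbf u_s(i)\big)\mathbf v_{k-s}(j)\,ds.\tag{27}$$
This identity holds for arbitrary symmetric weights.

**Lemma 4.** *Suppose that both node sets are regular, that $\mathbf a$ tracks $a$, that $\mathbf b$ tracks $b$, and that $|\mathbf a(i)-a(Z_i)|\le\vartheta$. For $1\le k<K$, the quantity (27) differs from $I_k[a,b](Z_i)$ by at most $\vartheta$.*

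*Proof.* Choose a node $o\ne i$ in the same cell as $i$. One exists because the smaller node set is regular. Put
$$\Gamma(\mathbf u,\mathbf v)=\sum_{j\ne i}w_{ij}\big(\mathbf u(j)-\mathbf u(i)\big)\big(\mathbf v(j)-\mathbf v(o)\big).$$
By (22), $|\Gamma(\mathbf u,\mathbf v)|\le C[\mathbf u][\mathbf v]$. This bound applies to any functions on $\mathcal M$ evaluated at the nodes.

The right side of (27) equals
$$\int_0^k\mathbf L\mathbf u_s(i)\,\mathbf v_{k-s}(o)\,ds-\int_0^k\Gamma(\mathbf u_s,\mathbf v_{k-s})\,ds.$$
In the first integral, integrate by parts on $[0,k/2]$ and substitute $s\mapsto k-s$ on $[k/2,k]$. The whole expression becomes
$$
\begin{aligned}
&\mathbf a(i)\mathbf v_k(o)-\mathbf u_{k/2}(i)\mathbf v_{k/2}(o)\\
&\quad+\int_0^{k/2}\big(\mathbf u_s(i)\,\mathbf L'\mathbf v_{k-s}(o)+\mathbf v_s(o)\,\mathbf L\mathbf u_{k-s}(i)\big)\,ds-\int_0^k\Gamma(\mathbf u_s,\mathbf v_{k-s})\,ds.
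\end{aligned}\tag{28}
$$

We compare (28) with (9). Let $0<t_0<1/4$. By (23), times within $t_0$ of $0$ or $k$ contribute at most $C\Lambda^2t_0^{1/2}+C\Lambda^3\eta^{1/4}$ to the integrals in (28). By (15), they contribute at most $Ct_0^{1/2}$ to those in (9).

At all other times, and in the two boundary terms, use (24) to replace the graph heat flows by $u_s=S_sa$ and $v_s=S_sb$. The cost is at most $\vartheta t_0^{-C}$. Replacing $x_o$ by $x_i$ costs at most $C\eta t_0^{-C}$, because $\operatorname{dist}(x_o,x_i)\le2\eta\epsilon$.

Finally, smooth functions $u,v$ satisfy
$$\sum_jw_{ij}\big(u(x_j)-u(x_i)\big)\big(v(x_j)-v(x_i)\big)=(\rho\nabla u\cdot\nabla v)(x_i)+O\big(\eta\|u\|_{C^2}\|v\|_{C^2}\big).$$
To see this, write the sum as an integral using $T$ and $\gamma$. Remove $T$ and $\gamma$ by (22) and the shell estimate in Lemma 2. Then expand in normal coordinates and use $\kappa\int_{|v|\le1}vv^{\mathsf T}dv=\mathrm{Id}$.

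The total error is at most $C\Lambda^2t_0^{1/2}+\vartheta t_0^{-C}$. Taking $t_0$ to be a sufficiently small positive power of $\eta$ proves the lemma. ∎

**Backpropagation of the deletion.** Fix $\mathbf H\in\mathcal U$. Let $r=\vartheta$ be the deterministic error bound obtained in Appendix A. Work on the event used there, and also impose (21) for the coordinates of each $b_l$ and for each $\omega_l(\cdot,r)$. Assumption 2 then gives $N^{-1}\sum_j\omega_l(Z_j,r)\le\vartheta$.

Let primes denote features on the graph without node $i$. Both $\mathbf z_l(j)$ and $\mathbf z_l'(j)$ lie within $r$ of $z_l(Z_j)$. Adding a rank-one matrix to $D_l(Z_j)$ therefore gives a matrix $\mathbf D_l(j)$ with
$$\sigma_l(\mathbf z_l(j),y_j)-\sigma_l(\mathbf z_l'(j),y_j)=\mathbf D_l(j)\big(\mathbf z_l(j)-\mathbf z_l'(j)\big),\qquad|\mathbf D_l(j)-D_l(Z_j)|\le\omega_l(Z_j,r).$$
Define $\mathbf b_l$ by (8), with $\mathbf D_l$ and $e^{-k\mathbf L'}$ in place of $D_l$ and $S_k$. These signals are bounded by a constant. We claim that
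$$\frac1N\sum_{j\ne i}|\mathbf b_l(j)-b_l(Z_j)|\le\vartheta.$$
For $l=L$ this follows from the bound on $\mathbf D_L$. If it holds for $l$, then $\mathbf b_l$ tracks $b_l$. So (24) controls the terms $k\ge1$ in (8), and the claim itself controls the term $k=0$. Together with the bound on $\mathbf D_{l-1}$, this proves the claim for $l-1$.

On the remaining nodes,
$$\mathbf z_l-\mathbf z_l'=\sum_{k\ge0}H_{lk}e^{-k\mathbf L'}(\mathbf a_{l-1}-\mathbf a_{l-1}')+\sum_{k\ge1}H_{lk}Q_k^{(i)}\mathbf a_{l-1}.$$
Pair this identity with $\mathbf b_l$ and sum over $j\ne i$. By symmetry of $e^{-k\mathbf L'}$, the first term becomes $\sum_{j\ne i}\mathbf b_{l-1}(j)\cdot(\mathbf z_{l-1}-\mathbf z_{l-1}')(j)$. For $l=1$ it is zero. Telescoping gives the exact formula
$$J_i=\ell(\mathbf a_L(i),y_i)+\sum_{l=1}^L\sum_{k=1}^{K-1}\sum_{j\ne i}\big(H_{lk}^{\mathsf T}\mathbf b_l(j)\big)\cdot Q_k^{(i)}\mathbf a_{l-1}(j).$$
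Lemma 4, applied to each channel, now shows that $|J_i-\psi_{\mathbf H}(Z_i)|\le\vartheta$ for all $i$.

**Uniformity in the parameters.** Hölder's inequality and (15) give $\|S_tb\|_{C^j}\le Ct^{-j/2-1/4}\|b\|_{L^{2d}}$ for $0<t\le K$. The worst singularity in (9) is then $s^{-1/2}(k-s)^{-3/4}$, which is integrable. Thus
$$\|I_k[a,b]\|\le C\|a\|\,\|b\|_{L^{2d}}.\tag{29}$$
In particular, the functions $\psi_{\mathbf H}$ are uniformly bounded.

Let $\mathbf H,\mathbf H'\in\mathcal U$ be close. Their forward features differ by at most $r=C|\mathbf H-\mathbf H'|$. Comparing the two linear approximations on the ball of radius $r$ about $z_l^{\mathbf H'}(Z)$ gives
$$|D_l^{\mathbf H}(Z)-D_l^{\mathbf H'}(Z)|\le\omega_l^{\mathbf H}(Z,2r)+\omega_l^{\mathbf H'}(Z,r).$$
Since $S_k$ contracts $L^1$, the recursion (8) yields $\|b_l^{\mathbf H}-b_l^{\mathbf H'}\|_{L^1}\le Cr^\beta$. Boundedness of $b_l$ and (29) then imply
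$$\|\psi_{\mathbf H}-\psi_{\mathbf H'}\|\le C|\mathbf H-\mathbf H'|^{\beta/(2d)}.\tag{30}$$

Each $J_i$ is $CN$-Lipschitz in $\mathbf H$. There is therefore a deterministic net $\mathcal U_N\subset\mathcal U$ of size at most $N^C$ such that moving to the nearest net point changes each of $J_i$, $\psi_{\mathbf H}$, $R_E$ and $R_S$ by at most $N^{-2}$. A union bound over $\mathcal U_N$ completes the proof. ∎

### C. Proofs of Theorem 1 and Corollary 1

We use a moment inequality of Efron–Stein type; compare [14].

**Lemma 5.** *Let $Y,Y_1,\dots,Y_N$ be bounded functions of independent variables $Z_1,\dots,Z_N$, where $Y_i$ does not depend on $Z_i$. Put $W=(\sum_i(Y-Y_i)^2)^{1/2}$. For $p\ge2$,*
$$\|Y-\mathbb EY\|_{L^p}\le Cp\|W\|_{L^p},$$
*with an absolute constant $C$.*

*Proof.* Let $\mathbb E_i$ denote conditioning on $Z_1,\dots,Z_i$. The martingale differences of $Y$ are $d_i=(\mathbb E_i-\mathbb E_{i-1})(Y-Y_i)$. Hence
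$$\mathbb E_{i-1}d_i^2\le\mathbb E_{i-1}(Y-Y_i)^2,\qquad\max_i|d_i|\le2\max_{0\le i\le N}\mathbb E_iW.$$
The Burkholder–Rosenthal inequality in the form of [15, Theorem 4.1] states that
$$\Big\|\sum_id_i\Big\|_{L^p}\le C\sqrt p\,\Big\|\sum_i\mathbb E_{i-1}d_i^2\Big\|_{L^{p/2}}^{1/2}+Cp\,\big\|\max_i|d_i|\big\|_{L^p}.$$
Doob's maximal inequality bounds the second term by $Cp\|W\|_{L^p}$. Its dual form states that $\|\sum_i\mathbb E_{i-1}X_i\|_{L^s}\le s\|\sum_iX_i\|_{L^s}$ for $X_i\ge0$ and $s\ge1$. With $s=p/2$, this gives the same bound for the first term. ∎

**Theorem 1(a).** Fix $\mathbf H\in\mathcal U$. Let $Y=NR_E(\mathbf H)-\sum_j\psi_{\mathbf H}(Z_j)$, and let $Y_i$ be the corresponding difference of sums after deleting node $i$. Then $Y-Y_i=J_i-\psi_{\mathbf H}(Z_i)$.

By Appendix B, $W\le\vartheta\sqrt N$ outside an event of probability $e^{-c\Lambda^3}$. We always have $W\le CN^{3/2}$. For $p=\Lambda^{3/2}$ it follows that
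$$\|W\|_{L^p}\le\vartheta\sqrt N+CN^{3/2}e^{-c\Lambda^{3/2}}\le\vartheta\sqrt N.$$
Lemma 5 and Markov's inequality give $|Y-\mathbb EY|\le\vartheta\sqrt N$ with probability at least $1-e^{-\Lambda^{3/2}}$. A union bound over $\mathcal U_N$ proves (11).

Taking expectations in Proposition 1 gives $\sup_{\mathcal H}|R_S-R_{\mathcal M}|\to0$. The function $R_{\mathcal M}$ is continuous on the compact set $\mathcal H$. So, on the event of Proposition 1 and for large $N$, all minimizers of $R_E$ and $R_S$ lie in any prescribed neighborhood of $\mathcal H^*$. In particular,
$$GA=\max_{\mathcal U}\big\{(R_S-R_E)-(R_S-P_S^*)\big\},$$
and (12) follows from (11).

**Theorem 1(b).** By (30), the bounded class $\{\psi_{\mathbf H}:\mathbf H\in\mathcal U\}$ has polynomial covering numbers in the supremum norm. Its bracketing entropy integral is finite, so it is a Donsker class and $\mathbb E\sup|\mathbb G_N|\le C$ [16, Sections 2.5 and 2.14]. Thus $\mathbb G_N\Rightarrow\mathbb G$, and (11) transfers this convergence to $\sqrt N(R_S-R_E)$.

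McDiarmid's inequality gives $\sup|\mathbb G_N|\le C\sqrt{\log(2/\delta)}$ with probability at least $1-\delta$. If $\mathbf H_S$ minimizes $R_S$, then
$$(R_S-R_E)(\mathbf H_S)\le GA\le(R_S-R_E)(\widehat{\mathbf H}).\tag{31}$$
Together with (11), these facts give the tail bound.

**Theorem 1(c).** The distances of $\mathbf H_S$ and $\widehat{\mathbf H}$ from $\mathcal H^*$ tend to zero in probability. The process $\mathbb G_N$ is asymptotically equicontinuous and almost surely constant on $\mathcal H^*$. By (11), both ends of (31), multiplied by $\sqrt N$, equal
$$N^{-1/2}\sum_i\big(\mathbb E\psi^*-\psi^*(Z_i)\big)+o_P(1).$$
The classical central limit theorem gives the first assertion. The second follows from the identity $R_S(\widehat{\mathbf H})-P_S^*=(R_S-R_E)(\widehat{\mathbf H})-GA$. ∎

**Corollary 1.** By Proposition 2, replacing $J_i$ by $\psi_{\mathbf H}(Z_i)$ changes the sample variance by $o_P(1)$, uniformly on $\mathcal U$. By (30), a uniform law of large numbers holds for $\psi_{\mathbf H}$ and $\psi_{\mathbf H}^2$, and $\operatorname{Var}\psi_{\mathbf H}$ is continuous in $\mathbf H$. Hence $\widehat\Sigma\to\Sigma$ in probability. Theorem 1(c) and Slutsky's lemma prove (a).

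For (b), condition on data in the event of Proposition 2. The same replacement changes the multiplier process by a centered Gaussian process of variance at most $\eta^{2c}$. A union bound over $\mathcal U_N$ shows that its supremum is $O_P(\eta^c\sqrt\Lambda)$, which tends to zero when $A$ is large. Replacing the sample mean of $\psi_{\mathbf H}$ by its expectation costs another $O_P(N^{-1/2})$.

What remains is $N^{-1/2}\sum_i\mathsf g_i(\psi_{\mathbf H}(Z_i)-\mathbb E\psi_{\mathbf H})$. For a Donsker class, the conditional law of this process converges weakly, in probability, to that of $\mathbb G$ [16, Theorem 2.9.6]. ∎

### D. Proof of Theorem 2

Here $\|\cdot\|_1$ and $\|\cdot\|_2$ are unnormalized norms of graph signals.

**Part (a).** The $\ell^1$ contraction property and Assumption 1 give, on the nodes other than $i$,
$$\|\mathbf a_l-\mathbf a_l'\|_1\le C\|\mathbf a_{l-1}-\mathbf a_{l-1}'\|_1+C\sum_{k\ge1}\|Q_k^{(i)}\mathbf a_{l-1}\|_1.$$
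Consequently $|J_i|\le C+C\sum_{l,k}\|Q_k^{(i)}\mathbf a_{l-1}\|_1$.

For a scalar signal $\mathbf a$, take the supremum over $\|\mathbf b\|\le1$ in (27). This gives
$$\|Q_k^{(i)}\mathbf a\|_1\le\int_0^k\sum_{j\ne i}w_{ij}|\mathbf u_s(j)-\mathbf u_s(i)|\,ds.$$
The flow $\mathbf u_s$ does not depend on $i$. The Cauchy–Schwarz inequality and the energy identity for the heat equation therefore yield
$$\sum_i\|Q_k^{(i)}\mathbf a\|_1^2\le k\Delta\int_0^k\sum_{i,j}w_{ij}\big(\mathbf u_s(j)-\mathbf u_s(i)\big)^2ds=k\Delta\big(\|\mathbf a\|_2^2-\|\mathbf u_k\|_2^2\big).$$
All features are bounded, so $\sum_iJ_i^2\le CN(1+\Delta)$. Lemma 5 with $Y=NR_E(\mathbf H)$ gives
$$\|R_E(\mathbf H)-R_S(\mathbf H)\|_{L^p}\le Cp\sqrt{(1+\|\Delta\|_{L^p})/N}.$$
The deviation exceeds $e$ times this bound with probability at most $e^{-p}$. A union bound over a $1/N$-net of $\mathcal H$, which has at most $(CN)^P$ points, proves (13).

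**Part (b).** We may assume $p\ge\log N$. Put $c_0=e^{-2}/C_\mu$.

Suppose first that $N\epsilon^d\ge c_0$. Given its position, a node has a binomial number of neighbors with mean at most $C_\mu N\epsilon^d$. The $L^p$ norm of this number is at most $C(N\epsilon^d+p)$. Taking the maximum over nodes costs a factor $N^{1/p}\le e$. Hence
$$\|\Delta\|_{L^p}\le Cp\,\epsilon^{-2}\le CpN^{2/d},$$
and (13) implies (14).

Suppose next that $N\epsilon^d<c_0$. Let $n_i$ be the size of the connected component of node $i$. Deleting $i$ affects only that component, so $|J_i|\le Cn_i$. If $n_i\ge k$, the graph contains a tree on $k$ nodes that includes $i$. Cayley's formula gives
$$\mathbb P(n_i\ge k)\le\binom{N-1}{k-1}k^{k-2}(C_\mu\epsilon^d)^{k-1}\le(eC_\mu N\epsilon^d)^{k-1}\le e^{-(k-1)}.$$
Thus $\|J_i\|_{L^p}\le Cp$, and $\|W\|_{L^p}\le Cp\sqrt N$ for $W=(\sum_iJ_i^2)^{1/2}$. Lemma 5 and the same net give $\sup_{\mathcal H}|R_S-R_E|\le Cp^2N^{-1/2}$ with probability at least $1-\delta$. This also implies (14). ∎
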